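\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bc}{\mathbf c}
\allowdisplaybreaks

\begin{document}
\title{Random inertial parameters in two-step inertial Bregman proximal alternating linearized minimization:\\ thresholds and divergent examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Guo and Zhao proved convergence of two-step inertial Bregman proximal alternating linearized minimization when the bounds on the two inertial parameters add up to less than $\rho/2$, where $\rho$ is the margin between the strong convexity and Lipschitz constants. We study how far randomization can move this limit. The parameters are fixed weights times a bounded nonnegative multiplier, drawn independently from one law for each block update. We give an explicit number $\Lambda$, built from the ironed virtual value of auction theory. If $\Lambda<\rho$, then on coercive problems the iterates are almost surely bounded and all cluster points are critical. They have finite length if some cluster point is a local minimizer with the Kurdyka--{\L}ojasiewicz property. The threshold is sharp for every law with one inertial step, and for an explicit class of laws with two: if $\Lambda>\rho$, we construct a coercive problem on which the objective tends to $+\infty$ with probability arbitrarily close to one. Within this family of rules, the supremum of the admissible mean inertia is $\rho/2$ for constant parameters, exactly $\rho/\sqrt2$ for one random inertial step, and between $0.769\rho$ and $0.82\rho$ for two.

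\vskip 0.4 true cm
\noindent{\bf Key words}: Nonconvex and nonsmooth optimization; Proximal alternating linearized minimization; Random inertial parameters; Lower bound; Virtual value.

\section{Introduction}

Inertial terms are cheap to add to a proximal algorithm, but for nonconvex problems the theory allows only a small amount of inertia. We ask how much can be allowed for the problem
\begin{equation}\label{MP}
\min_{x\in\R^l,\,y\in\R^m} L(x,y)=f(x)+Q(x,y)+g(y),
\end{equation}
in which $Q$ is smooth, while $f$ and $g$ are proper, lower semicontinuous and possibly nonconvex.

Bolte, Sabach and Teboulle \cite{BST} introduced proximal alternating linearized minimization (PALM) for \eqref{MP}, and analysed it with the Kurdyka--{\L}ojasiewicz (KL) property; see also \cite{ABS}. Ochs et al.\ \cite{OCBP} added heavy-ball inertia to forward--backward splitting with a convex nonsmooth term. Nonconvex nonsmooth terms were treated by Bo\c{t} et al.\ \cite{BCL} and, for PALM, by Pock and Sabach \cite{PS}. In that case their conditions keep the momentum coefficient below one half. Several inertial steps were used by Liang et al.\ \cite{LFP} and Zhao et al.\ \cite{ZDRW}. Guo and Zhao \cite{GZ} then proposed the scheme
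\begin{equation}\label{TiB}
\begin{cases}
\begin{aligned}
x_{k+1}\in\arg\min_x\{&f(x)+\langle x,\nabla_xQ(x_k,y_k)\rangle+D_{\phi_1}(x,x_k)\\
&-\langle x,\alpha_{1k}(x_k-x_{k-1})+\alpha_{2k}(x_{k-1}-x_{k-2})\rangle\},\\
y_{k+1}\in\arg\min_y\{&g(y)+\langle y,\nabla_yQ(x_{k+1},y_k)\rangle+D_{\phi_2}(y,y_k)\\
&-\langle y,\beta_{1k}(y_k-y_{k-1})+\beta_{2k}(y_{k-1}-y_{k-2})\rangle\},
\end{aligned}
\end{cases}
\end{equation}
where $D_{\phi_i}$ are Bregman distances and $\alpha_{jk},\beta_{jk}\in[0,\alpha_j]$. Their condition is
\begin{equation}\label{old}
2(\alpha_1+\alpha_2)<\rho,
\end{equation}
with $\rho$ as in Assumption \ref{ass} below. For coercive $L$ they show that the iterates are bounded and that all cluster points are critical. Under a KL assumption they obtain finite length.

Larger parameters can be used if the algorithm is given a restart step, as in the recent work of Yang \cite{Y}. For methods without such a safeguard, the closest limitation results that we know concern the heavy-ball method with constant parameters on smooth strongly convex functions; see Goujaud et al.\ \cite{GTD} and Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{PT}. Random parameters have been used for other purposes. Altschuler and Parrilo \cite{AP} accelerate gradient descent on separable convex problems by random step sizes. Zhang and Cutkosky \cite{ZC} scale each update by an exponential random variable to handle nonsmooth nonconvex losses.

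In this paper we leave \eqref{TiB} unchanged and draw its inertial parameters at random:
\[
(\alpha_{1k},\alpha_{2k})=\xi_k(a_1,a_2),\qquad(\beta_{1k},\beta_{2k})=\xi_k'(a_1,a_2).
\]
The weights $a_1,a_2\ge0$ have sum one, and the multipliers are independent copies of a bounded random variable $\xi\ge0$. We call such a rule \emph{admissible} if, on every problem satisfying Assumption \ref{ass}, the iterates are almost surely bounded with only critical cluster points. With the number $\Lambda$ defined in \eqref{Lambda}, we prove the following.
\begin{itemize}
\item[(i)] The rule is admissible if $\Lambda<\rho$. Moreover, the iterates then have finite length almost surely on the event that some cluster point is a local minimizer with the KL property (Theorem \ref{thmconv}). For constant $\xi$ the condition reduces to \eqref{old}.
\item[(ii)] The rule is not admissible if $\Lambda>\rho$, provided that $a_1a_2=0$ or that $t\,\PP(\xi\ge t)$ is maximal at the left end of the support of $\xi$ (Theorem \ref{thmdiv}).
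\item[(iii)] The supremum of $\E\xi/\rho$ over admissible rules is $1/2$ for constant $\xi$, is $1/\sqrt2$ for one inertial step, and lies in $(0.769,0.82)$ for two (Theorem \ref{thmmean}).
\end{itemize}
For example, with one inertial step and $\xi$ uniform on $[0,b]$, the exact threshold is $b=\sqrt{3/2}\,\rho$, whereas \eqref{old} requires $b<\rho/2$. By (iii), the second inertial step does not increase the admissible inertia when the parameters are constant, but it does when they are random.

The reason that randomness helps is as follows. A subproblem of \eqref{TiB} is a menu of steps, and the price of a step is the increase of the proximal model. The multiplier determines how much the iterate is willing to pay. A problem designed for a known multiplier can charge all of this, and so drive the iterate uphill. A problem fixed before the draw cannot, because an iterate with a large multiplier may still choose the cheaper step intended for a small one. This is the pricing problem of Mussa and Rosen \cite{MR} and Myerson \cite{M}, and Section 2.2 adapts their calculation. Our contributions are its use as a descent estimate, the resulting threshold, and a construction in which the second block of \eqref{TiB} selects the menu offered to the first.

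Section 2 contains the preliminaries. Section 3 states the algorithm and proves the convergence theorem. Section 4 constructs the divergent examples and derives the bounds on the mean inertia.

\section{Preliminaries}

\subsection{Notation and the Kurdyka--{\L}ojasiewicz property}

The norm $\|\cdot\|$ is Euclidean, $B(z,r)$ is an open ball, and $t_+=\max\{t,0\}$. We write $\partial$ for the limiting subdifferential and call $z$ critical if $0\in\partial L(z)$. The Bregman distance of a differentiable convex function $\phi$ is
$D_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$.
It is at least $\frac\theta2\|x-x'\|^2$ if $\phi$ is $\theta$-strongly convex.

\begin{definition}
$L$ has the KL property at $\bar z\in\operatorname{dom}L$ if there are $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$, of class $C^1$ on $(0,\eta)$, with $\varphi(0)=0$ and $\varphi'>0$, such that
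\[
\varphi'(L(z)-L(\bar z))\operatorname{dist}(0,\partial L(z))\ge1
\]
for all $z$ near $\bar z$ with $L(\bar z)<L(z)<L(\bar z)+\eta$.
\end{definition}

We use three standard facts \cite{D}. A nonnegative supermartingale $(Z_k)$ converges almost surely. It satisfies $\PP(\sup_kZ_k\ge\kappa)\le\E Z_0/\kappa$. Finally, $\PP(\mathcal E\mid\mathcal F_n)\to\one_{\mathcal E}$ almost surely for every event $\mathcal E$ in the $\sigma$-field generated by a filtration $(\mathcal F_n)$; this is L\'evy's zero--one law.

\subsection{The revenue curve of a random multiplier}

Throughout, $\xi\ge0$ is bounded and not almost surely zero. Let $\underline\xi$ and $\bar\xi$ be the smallest and largest points of its support, and put $S(t)=\PP(\xi\ge t)$.

\begin{definition}
Let $R$ be the least concave nondecreasing function on $[0,1]$ such that $R(S(t))\ge tS(t)$ for all $t\ge0$. Put
\[
\psi=R',\qquad \mu=\int_0^1\psi,\qquad s=\Big(\int_0^1\psi^2\Big)^{1/2},\qquad\sigma=\sqrt{s^2-\mu^2}.
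\]
\end{definition}

In auction theory, $\psi$ is the positive part of the ironed virtual value, written as a function of the quantile \cite{M,BR}. We have $0\le R(q)\le\bar\xi q$, so $\psi$ is nonincreasing with values in $[0,\bar\xi]$. Also $\mu=\sup_t tS(t)\ge\underline\xi$ and $0<\mu\le s$. Concavity and $R(0)=0$ give
\begin{equation}\label{tq}
tq\le R(q)\qquad\text{whenever }0\le q\le S(t).
\end{equation}
Below, $U$ is uniform on $(0,1)$.

\begin{lemma}\label{lemmean}
We have
\begin{equation}\label{mean}
\E\xi\le\int_0^1\psi(q)\ln(1/q)\,dq.
\end{equation}
Conversely, every bounded nonincreasing $\psi\ge0$ with positive integral arises from a multiplier for which \eqref{mean} is an equality and $\mu=\underline\xi$.
\end{lemma}

\begin{proof}
Let $\chi(q)=\sup\{t:S(t)\ge q\}$. Then $\chi(U)$ has the law of $\xi$, and $\chi(q)\le R(q)/q$ by \eqref{tq}. Integration and Fubini's theorem give \eqref{mean}.

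Conversely, put $R_0(q)=\int_0^q\psi$, $\chi(q)=R_0(q)/q$ and $\xi=\chi(U)$. The function $\chi$ is bounded, continuous and nonincreasing. If $S(t)>0$, then $\chi(S(t))\ge t$, so $R\le R_0$. Since $S(\chi(q))\ge q$, \eqref{tq} gives $R\ge R_0$. Thus equality holds in \eqref{mean}, and $\underline\xi=\chi(1)=\mu$.
\end{proof}

The next lemma is a form of Myerson's revenue bound.

\begin{lemma}\label{lemrent}
Let $G:\R^d\to(-\infty,+\infty]$ satisfy $G(0)=0$, and let $v\in\R^d$. For each $t\ge0$ let $h(t)$ minimize $G(h)-t\langle v,h\rangle$. Suppose that $h$ is Borel and $h(\xi)$ is bounded. For a Borel set $B$ put $X=\|h(\xi)\|\one_B(\xi)$. Then
\[
\E\big[G(h(\xi))\one_B(\xi)\big]\le\|v\|\big(\mu\,\E X+\sigma\sqrt{\operatorname{Var}X}\big).
\]
\end{lemma}

\begin{proof}
Put $w(t)=\langle v,h(t)\rangle$ and $W(t)=tw(t)-G(h(t))$. Minimality gives $W\ge0$ and $W(t')\ge W(t)+(t'-t)w(t)$ for all $t,t'\ge0$. Hence $w$ is nondecreasing and $W(t)-W(t')=\int_{t'}^tw$. For $r\ge0$ let $\tau(r)=\inf\{t\ge0:w(t)>r\}$.

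If $w(t)\le0$, then $G(h(t))\le0$. Otherwise $W(t)\ge\int_{\tau(0)}^tw=\int_0^tw_+$. In both cases
\[
G(h(t))\le\int_0^t\big(w_+(t)-w_+(t')\big)\,dt'=\int_0^{w_+(t)}\tau(r)\,dr.
\]
Let $q(r)=\PP(w(\xi)>r,\ \xi\in B)$. Then $q(r)\le S(\tau(r))$ and $q(r)\le\PP(\|v\|X>r)$. By \eqref{tq} and the monotonicity of $R$, with $\infty\cdot0=0$,
\[
\E\big[G(h(\xi))\one_B(\xi)\big]\le\int_0^\infty\tau(r)q(r)\,dr
\le\|v\|\int_0^\infty R(\PP(X>r))\,dr=\|v\|\int_0^1\psi X^*.
\]
Here $X^*$ is the nonincreasing rearrangement of $X$. Now write
$\int\psi X^*=\mu\E X+\int(\psi-\mu)(X^*-\E X)$
and apply the Cauchy--Schwarz inequality.
\end{proof}

For the examples we need a finite approximation of $\psi$. Given $0<t_1<\dots<t_J$ and $\kappa_1,\dots,\kappa_J>0$, put
\begin{equation}\label{step}
\Psi(t)=\sum_{i:\,t_i<t}\kappa_i,\qquad\Theta(t)=\sum_{i:\,t_i<t}\kappa_it_i,\qquad
\tilde\mu=\E\Psi(\xi),\qquad\tilde s^2=\E\Psi(\xi)^2.
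\end{equation}
We call $(\Psi,\Theta)$ a \emph{tariff} if no $t_i$ is an atom of $\xi$, $0<\tilde\mu\le\mu$ and $\E\Theta(\xi)=\tilde s^2$.

\begin{lemma}\label{lemtariff}
There are tariffs with $(\tilde\mu,\tilde s)$ arbitrarily close to $(\mu,s)$.
\end{lemma}

\begin{proof}
Take increasing finite sets $T_n$ of positive non-atoms whose union is dense in $(0,\infty)$. Let $R_n\le R$ be the least nonnegative concave nondecreasing function with $R_n(S(t))\ge tS(t)$ for $t\in T_n$. The increasing limit $R_\infty$ is concave and nondecreasing. If $t'<t$ and $t'\in\bigcup T_n$, concavity gives $R_\infty(S(t))\ge t'S(t)$. Letting $t'\uparrow t$, we get $R_\infty=R$. Therefore $R_n'\to\psi$ almost everywhere and boundedly.

For large $n$, the graph of $R_n$ is a polygon that starts at the origin and has vertices $(S(t_i),t_iS(t_i))$, $i=J,\dots,1$, where $t_1<\dots<t_J$ belong to $T_n$. Its successive slopes are $\psi_J>\dots>\psi_1>0$, and it is constant on $[S(t_1),1]$. Put $\kappa_i=\psi_i-\psi_{i-1}$, with $\psi_0=0$. Then $\Psi(\xi)$ has the law of $R_n'(U)$, so $\tilde\mu\le\mu$ and $(\tilde\mu,\tilde s)\to(\mu,s)$. Finally,
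\[
\E\Theta(\xi)=\sum_i\kappa_iR_n(S(t_i))=\sum_i\kappa_i\,\E[\Psi(\xi)\one_{\xi>t_i}]=\tilde s^2.\qedhere
\]
\end{proof}

\section{Two-step inertial Bregman PALM with random inertial parameters}

\begin{algorithm}\label{alg}
Fix $a_1,a_2\ge0$ with $a_1+a_2=1$. Choose $z_0=(x_0,y_0)\in\operatorname{dom}L$ and put $z_k=z_0$ for $k<0$. Let $\xi_0,\xi_0',\xi_1,\xi_1',\dots$ be independent copies of $\xi$. For $k\ge0$ put
\[
v_k=a_1(x_k-x_{k-1})+a_2(x_{k-1}-x_{k-2}),\qquad v_k'=a_1(y_k-y_{k-1})+a_2(y_{k-1}-y_{k-2}),
\]
and compute $z_{k+1}=(x_{k+1},y_{k+1})$ from
\[
\begin{cases}
x_{k+1}\in\arg\min_x\{f(x)+\langle x,\nabla_xQ(x_k,y_k)-\xi_kv_k\rangle+D_{\phi_1}(x,x_k)\},\\
y_{k+1}\in\arg\min_y\{g(y)+\langle y,\nabla_yQ(x_{k+1},y_k)-\xi_k'v_k'\rangle+D_{\phi_2}(y,y_k)\}.
\end{cases}
\]
Each multiplier is drawn just before it is used. The minimizers are selected by arbitrary Borel functions of the multipliers drawn so far.
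\end{algorithm}

Fix constants $\theta_i>L_i^+\ge0$ and put $\rho=\min\{\theta_1-L_1^+,\theta_2-L_2^+\}$. The following hypotheses are those used in \cite{GZ}.

\begin{Assumption}\label{ass}
(i) $f$ and $g$ are proper, lower semicontinuous and bounded below. $Q$ is $C^1$, $\nabla Q$ is Lipschitz on bounded sets, and $L$ is coercive.

(ii) For every $k$, $\nabla_xQ(\cdot,y_k)$ is $L_1^+$-Lipschitz and $\nabla_yQ(x_k,\cdot)$ is $L_2^+$-Lipschitz.

(iii) For $i=1,2$, the kernel $\phi_i$ is $\theta_i$-strongly convex and has a Lipschitz gradient.
\end{Assumption}

\begin{definition}
The rule $(\xi,a_1,a_2)$ is \emph{admissible} if, in all dimensions, every run of Algorithm \ref{alg} satisfying Assumption \ref{ass} is almost surely bounded and has only critical cluster points.
\end{definition}

For $\gamma>\mu a_2$ let $\omega=s^2a_1a_2/(\gamma-\mu a_2)$, and define
\begin{equation}\label{Lambda}
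\lambda(\gamma)=\gamma+\frac{s^2(a_1^2+a_2^2)+2\mu a_1\omega+\omega^2}{\gamma},\qquad
\Lambda=\Lambda(\mu,s)=\inf_{\gamma>\mu a_2}\lambda(\gamma).
\end{equation}

\begin{remark}\label{remL}
(i) $\Lambda$ is nondecreasing in $\mu$ and in $s$, and is positively homogeneous of degree one. It is therefore continuous for $\mu,s>0$.

(ii) If $a_1a_2=0$, then $\lambda(\gamma)=\gamma+s^2/\gamma$ and $\Lambda=2s$.

(iii) If $\xi\equiv\alpha$, then $\mu=s=\alpha$. With $r=(\gamma-\alpha a_2)^2/\gamma$ we get $\lambda(\gamma)=2\alpha a_2+r+\alpha^2a_1^2/r$. Hence $\Lambda=2\alpha$, and $\Lambda<\rho$ is condition \eqref{old}.
\end{remark}

For the rest of this section suppose that $\Lambda<\rho$. Fix $\gamma$ with $\lambda:=\lambda(\gamma)<\rho$, and put $c_0=(\rho-\lambda)/6$. The quadratic form
\[
P(b,c)=(\lambda-\gamma)b^2+2\omega bc+\frac{s^2a_2^2}{\gamma}c^2
\]
has nonnegative coefficients. With $u=a_1b+a_2c$, comparison of coefficients shows that
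\[
P(b,c)=\frac{(\mu u+\omega b)^2+\sigma^2u^2}{\gamma}+\frac{s^2a_2^2}{\gamma}b^2.
\]
Consequently, every random variable $X$ with mean $m$ and standard deviation $n$ satisfies
\begin{equation}\label{storage}
\begin{aligned}
&2u(\mu m+\sigma n)-\lambda\E X^2+\E P(X,b)\\
&\qquad=2(\mu u+\omega b)m+2\sigma un-\gamma(m^2+n^2)+\frac{s^2a_2^2}{\gamma}b^2\le P(b,c).
\end{aligned}
\end{equation}

Write $d_k=\|x_k-x_{k-1}\|$, $d_k'=\|y_k-y_{k-1}\|$, $\Delta_k=\|z_k-z_{k-1}\|$ and $D_k=(\Delta_k^2+\Delta_{k-1}^2+\Delta_{k-2}^2)^{1/2}$. Our benefit function is
\[
H_k=L(z_k)+\tfrac12P(d_k,d_{k-1})+\tfrac12P(d_k',d_{k-1}')+c_0(3\Delta_k^2+2\Delta_{k-1}^2+\Delta_{k-2}^2).
\]
For a constant $C$,
\begin{equation}\label{sandwich}
c_0D_k^2\le H_k-L(z_k)\le CD_k^2.
\end{equation}
Let $\mathcal F_k$ be generated by the multipliers with index less than $k$, and let $\E_k=\E[\,\cdot\mid\mathcal F_k]$.

The local analysis requires a version of $H_{k+1}$ that ignores long steps. Given $\delta\in(0,\infty]$, let $\tilde x_{k+1}=x_{k+1}$ if $d_{k+1}\le\delta$, and $\tilde x_{k+1}=x_k$ otherwise. Let $\tilde y_{k+1}=y_{k+1}$ if $\max\{d_{k+1},d_{k+1}'\}\le\delta$, and $\tilde y_{k+1}=y_k$ otherwise. Define $\tilde H_{k+1}$ as $H_{k+1}$ with $z_{k+1}$ replaced by $\tilde z_{k+1}=(\tilde x_{k+1},\tilde y_{k+1})$. For $\delta=\infty$ it equals $H_{k+1}$.

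\begin{lemma}\label{lemdesc}
Under Assumption \ref{ass}, for all $\delta\in(0,\infty]$ and $k\ge0$,
\[
\E_k\tilde H_{k+1}\le H_k-c_0D_k^2.
\]
\end{lemma}

\begin{proof}
The step $h=x_{k+1}-x_k$ minimizes $G(h)-\xi_k\langle v_k,h\rangle$, where
\[
G(h)=f(x_k+h)-f(x_k)+\langle\nabla_xQ(z_k),h\rangle+D_{\phi_1}(x_k+h,x_k).
\]
The descent lemma and strong convexity give, for every $h$,
\begin{equation}\label{model}
L(x_k+h,y_k)\le L(z_k)+G(h)-\tfrac\rho2\|h\|^2.
\end{equation}
At the minimizer, $G(h)\le\bar\xi\|v_k\|\|h\|$. The same facts hold for the second block, and $L$ is bounded below. By induction, $z_k$ and $L(z_k)$ are therefore bounded random variables for each fixed $k$, so the expectations below exist.

Given $\mathcal F_k$, the function $G$ and the vector $v_k$ are fixed, while $\xi_k$ has the law of $\xi$. Moreover $\|v_k\|\le a_1d_k+a_2d_{k-1}$. Put $X=\|\tilde x_{k+1}-x_k\|$. Combining \eqref{model}, Lemma \ref{lemrent} and \eqref{storage}, we get
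\[
\E_k\big[L(\tilde x_{k+1},y_k)+\tfrac12P(X,d_k)+3c_0X^2\big]\le L(z_k)+\tfrac12P(d_k,d_{k-1}).
\]
Put $X'=\|\tilde y_{k+1}-y_k\|$. If $d_{k+1}\le\delta$, the same argument gives
\[
\E\big[L(\tilde z_{k+1})+\tfrac12P(X',d_k')+3c_0X'^2\,\big|\,\mathcal F_k,\xi_k\big]
\le L(\tilde x_{k+1},y_k)+\tfrac12P(d_k',d_{k-1}').
\]
If $d_{k+1}>\delta$, then $X'=0$, and this inequality is \eqref{storage} for the zero random variable. Apply $\E_k$ and add the two inequalities. Adding $c_0(2\Delta_k^2+\Delta_{k-1}^2)$ to both sides gives the claim.
\end{proof}

The next lemma holds path by path. Its proof follows \cite[Lemmas 3.2 and 3.3]{GZ}.

\begin{lemma}\label{lemsub}
Let Assumption \ref{ass} hold.

{\rm(i)} For every bounded set there is $b>0$ such that $\operatorname{dist}(0,\partial L(z_k))\le bD_k$ whenever $k\ge1$ and $z_{k-1},z_k$ lie in that set.

{\rm(ii)} If $L(z_k)$ converges and $\Delta_k\to0$, then $(z_k)$ is bounded, and every cluster point $z^*$ is critical with $L(z^*)=\lim L(z_k)$.
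\end{lemma}

\begin{proof}
By the optimality conditions, $\partial L(z_k)$ contains the vector with components
\begin{gather*}
\nabla_xQ(z_k)-\nabla_xQ(z_{k-1})+\nabla\phi_1(x_{k-1})-\nabla\phi_1(x_k)+\xi_{k-1}v_{k-1},\\
\nabla_yQ(z_k)-\nabla_yQ(x_k,y_{k-1})+\nabla\phi_2(y_{k-1})-\nabla\phi_2(y_k)+\xi'_{k-1}v'_{k-1}.
\end{gather*}
This proves (i). In (ii), boundedness follows from coercivity. Let $z_{k_j}\to z^*=(x^*,y^*)$. Comparing $x_{k_j}$ with $x^*$ in the subproblem that defines $x_{k_j}$ gives $\limsup f(x_{k_j})\le f(x^*)$, and likewise for $g$. By lower semicontinuity, $L(z_{k_j})\to L(z^*)$. Now (i) and the closedness of $\partial L$ give $0\in\partial L(z^*)$.
\end{proof}

\begin{theorem}\label{thmconv}
Let Assumption \ref{ass} hold and let $\Lambda<\rho$. Then
$\sum_k\E\Delta_k^2\le(L(z_0)-\inf L)/c_0$,
and the following statements hold almost surely.

{\rm(i)} The sequence $(z_k)$ is bounded, $L(z_k)$ converges, and every cluster point is critical. In particular, the rule is admissible.

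{\rm(ii)} If $L$ has at most countably many critical points, then $(z_k)$ converges.

{\rm(iii)} If some cluster point is a local minimizer at which $L$ has the KL property, then $\sum_k\Delta_k<\infty$.
\end{theorem}

\begin{proof}
By Lemma \ref{lemdesc} with $\delta=\infty$, $H_k-\inf L$ is a nonnegative supermartingale and $c_0\sum\E D_k^2\le L(z_0)-\inf L$. Thus almost surely $H_k$ converges and $D_k\to0$. Now \eqref{sandwich} and Lemma \ref{lemsub} give (i). The cluster set of a bounded sequence with $\Delta_k\to0$ is connected, which gives (ii). We prove (iii) in three steps.

\emph{Step 1: reduction to one ball.} For each local minimizer $\bar z$ with the KL property, choose $\delta,\eta,\varphi$ so that both $L\ge L^*:=L(\bar z)$ and the KL inequality hold on $B(\bar z,4\delta)$. After decreasing $\eta$, we may extend $\varphi$ affinely to an increasing concave function on $[0,\infty)$.

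There are only countably many local minimum values, since each is the infimum of $L$ over a ball with rational centre and radius. For each value $L^*$, countably many of the balls $B(\bar z,\delta)$ with $L(\bar z)=L^*$ cover all the local minimizers under consideration with that value. So we may fix one ball. Let $\mathcal A$ be the event that it contains a cluster point with value $L^*$. It suffices to prove finite length almost surely on $\mathcal A$.

\emph{Step 2: a one-step estimate.} Use this $\delta$ in the definition of $\tilde H_k$, and put $r_k=H_k-L^*$ and $\tilde r_k=\tilde H_k-L^*$. Call $k\ge1$ \emph{good} if $z_k\in B(\bar z,2\delta)$ and $r_k<\eta$. At a good index, $c_0D_k^2\le r_k<\eta$, so Lemma \ref{lemsub}(i) applies with a fixed $b$. Also $\tilde r_{k+1}\ge0$, because $\tilde z_{k+1}\in B(\bar z,4\delta)$. Put
\[
\Phi(r)=2b\,\varphi(r/2)+2\sqrt{2Cr}.
\]
Let $k$ be good with $r_k>0$. If $L(z_k)-L^*\ge r_k/2$, the KL inequality gives $b\varphi'(r_k/2)D_k\ge1$. Otherwise $CD_k^2\ge r_k/2$ by \eqref{sandwich}. In both cases $\Phi'(r_k)D_k\ge1$. Jensen's inequality, Lemma \ref{lemdesc} and concavity now yield
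\begin{equation}\label{Phi}
\E_k\Phi(\tilde r_{k+1})\le\Phi(r_k-c_0D_k^2)\le\Phi(r_k)-c_0D_k.
\end{equation}
This also holds if $r_k=0$, since then $D_k=0$.

\emph{Step 3: trapping.} Call the step at index $k$ \emph{long} if $\max\{d_k,d_k'\}>\delta$. Let $\mathcal E_n$ be the event that $\sum\Delta_k<\infty$ or that some step after index $n$ is long. Put $\kappa=\min\{\Phi(\eta),\Phi(c_0\delta^2/4),c_0\delta/2\}$. Fix $n\ge1$, condition on $\mathcal F_n$, and suppose that
\begin{equation}\label{start}
z_n\in B(\bar z,\delta),\qquad\Phi(r_n)\le\kappa/2.
\end{equation}
Then $n$ is good. Let $T$ be the first index after $n$ that is not good or has a long step. By \eqref{Phi}, the process
\[
Z_n=\Phi(r_n),\qquad Z_k=\Phi(\tilde r_{k\wedge T})+c_0\sum_{j=n}^{(k\wedge T)-1}D_j\quad(k>n)
\]
is a nonnegative supermartingale. So $\sup_kZ_k<\kappa$ with conditional probability at least $1/2$.

On that event, suppose that $T<\infty$ and the step at $T$ is not long. Then $z_T=\tilde z_T\in B(\bar z,4\delta)$ and $r_T=\tilde r_T<\min\{\eta,c_0\delta^2/4\}$. Hence $\Delta_T<\delta/2$ by \eqref{sandwich}. Also $\sum_{n\le j<T}D_j<\delta/2$. Thus $z_T\in B(\bar z,2\delta)$ and $T$ is good, a contradiction. So either a long step occurs, or $T=\infty$ and the length is finite. We have shown that \eqref{start} implies $\PP(\mathcal E_n\mid\mathcal F_n)\ge1/2$.

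Almost surely on $\mathcal A$ we have $r_n\to0$, by Lemma \ref{lemsub}(ii), so \eqref{start} holds infinitely often. The events $\mathcal E_n$ decrease. By L\'evy's zero--one law, every $\mathcal E_{n_0}$ therefore occurs almost surely on $\mathcal A$. Since $\Delta_k\to0$, only finitely many steps are long, and (iii) follows.
\end{proof}

\section{Divergent examples and the largest mean inertia}

\subsection{Profitable plans}

We first describe a short sequence of menus along which the objective would rise on average.

\begin{definition}
A \emph{plan} consists of a tariff $(\Psi,\Theta)$, an integer $N\ge1$, and numbers $A_j,B_j\ge0$ for $1\le j\le N$. Its random \emph{lengths} $\ell_j$ and \emph{gains} $\pi_j$ start with $\ell_0=0$, $\ell_1=1$ and $\pi_1=-\rho/2$. For $1\le j\le N$ put $u_j=a_1\ell_j+a_2\ell_{j-1}$ and
\begin{equation}\label{plan}
\ell_{j+1}=A_ju_j\Psi(\xi_j)+B_j\ell_j,\qquad
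\pi_{j+1}=u_j\big(A_ju_j\Theta(\xi_j)+\underline\xi B_j\ell_j\big)-\tfrac\rho2\ell_{j+1}^2.
\end{equation}
The plan ends with two steps, numbered $N+2$ and $N+3$, of length and gain zero. It is \emph{profitable} if $\Gamma:=\E\sum_j\pi_j>0$.
\end{definition}

\begin{lemma}\label{lemplan1}
Suppose that no plan is profitable. Then
\begin{equation}\label{necessary}
(2s/\rho)^2+2\mu/\rho\le33/16.
\end{equation}
If moreover $a_1a_2=0$, then $2s\le\rho$.
\end{lemma}

\begin{proof}
Fix a tariff and $\gamma>\rho/2$, and take $A_j=1/\gamma$ and $B_j=0$ for all $j$. Since $\E\Theta(\xi)=\tilde s^2$, we have $\E\pi_{j+1}=(\gamma-\rho/2)\E\ell_{j+1}^2$. No horizon $N$ is profitable, so the recursion \eqref{plan}, continued indefinitely, satisfies $M:=\sum_{j\ge1}\E\ell_j^2<\infty$.

By the Cauchy--Schwarz inequality, $\sum_{j\ge1}\E\ell_j\ell_{j-1}=\beta M$ with $\beta\in[0,1]$. Put $\hat\mu=\tilde\mu/\gamma$ and $\hat s=\tilde s/\gamma$. Summing the recursions for $\E\ell_{j+1}^2$ and $\E\ell_{j+1}\ell_j$ gives
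\[
\hat s^2\big(1-2a_1a_2(1-\beta)\big)=1-1/M<1,\qquad\beta=\hat\mu(a_1+a_2\beta).
\]
If $a_1a_2=0$, then $\hat\mu\le\hat s<1$. Otherwise the second relation gives $\hat\mu\le1$. With $r=\sqrt{1-\hat\mu}$, it also gives
\[
a_1a_2(1-\beta)=\frac{r^2}{1/a_2+r^2/a_1}\le\frac{r^2}{(1+r)^2}.
\]
Hence
\[
\hat s^2\le\frac{(1+r)^2}{1+2r-r^2}=1+r^2+\frac{r^2(1-r)^2}{1+2r-r^2}\le\frac{33}{16}-\hat\mu.
\]
Let $\gamma\downarrow\rho/2$ and use Lemma \ref{lemtariff}.
\end{proof}

The next proof computes the available storage, in the sense of Willems \cite{W}, by a Riccati recursion.

\begin{lemma}\label{lemplan2}
If $a_1a_2>0$, $\mu=\underline\xi$ and $\Lambda>\rho$, then some plan is profitable.
\end{lemma}

\begin{proof}
By Lemma \ref{lemtariff} and Remark \ref{remL}(i), there are a tariff and a number $\lambda$ with $\rho<\lambda<\Lambda(\tilde\mu,\tilde s)$. Start from $p_0=\omega_0=r_0=0$. As long as $\gamma_n:=\lambda-p_n>0$, put
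\[
p_{n+1}=\frac{\tilde s^2a_1^2+2\tilde\mu a_1\omega_n+\omega_n^2}{\gamma_n}+r_n,\qquad
\omega_{n+1}=\frac{\tilde s^2a_1a_2+\tilde\mu a_2\omega_n}{\gamma_n},\qquad
r_{n+1}=\frac{\tilde s^2a_2^2}{\gamma_n}.
\]
By induction, the three sequences are nonnegative and nondecreasing.

Suppose that the recursion never stops. From $p_{n+1}<\lambda$ we get $\gamma_n\ge\tilde s^2a_1^2/\lambda$ and $\omega_n,r_n\le\lambda$. So the sequences converge, and the limits satisfy $\gamma>0$ and $\omega(\gamma-\tilde\mu a_2)=\tilde s^2a_1a_2>0$. Hence $\gamma>\tilde\mu a_2$. The limit of the first equation then says that $\lambda$ equals the expression $\lambda(\gamma)$ in \eqref{Lambda} for $(\tilde\mu,\tilde s)$. This contradicts $\lambda<\Lambda(\tilde\mu,\tilde s)$. Thus there is a first $N$ with $p_N\ge\lambda$.

Let $P_n(b,c)=p_nb^2+2\omega_nbc+r_nc^2$. For $n<N$, $u=a_1b+a_2c$ and $\ell=(u\Psi(\xi)+\omega_nb)/\gamma_n$, we have
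\[
\E\big[2u\Psi(\xi)\ell-\lambda\ell^2+P_n(\ell,b)\big]
=\frac{\E(u\Psi(\xi)+\omega_nb)^2}{\gamma_n}+r_nb^2=P_{n+1}(b,c).
\]
Take $A_j=1/\gamma_{N-j}$ and $B_j=\omega_{N-j}/\gamma_{N-j}$. Telescoping gives
\[
\E\sum_{j=1}^N\big(2u_j\Psi(\xi_j)\ell_{j+1}-\lambda\ell_{j+1}^2\big)=P_N(1,0)\ge\lambda.
\]
Since $\E\Theta(\xi)=\tilde s^2$ and $\underline\xi=\mu\ge\tilde\mu$, we have
$2\E\pi_{j+1}\ge\E[2u_j\Psi(\xi_j)\ell_{j+1}-\rho\ell_{j+1}^2]$.
Therefore $2\Gamma\ge\lambda-\rho>0$.
\end{proof}

\subsection{A problem that carries out a plan}

We now build one deterministic problem on which the algorithm repeats a plan forever. The first block makes the steps. The second block moves very little, and records which menu is to be offered next.

\begin{lemma}\label{lemreal}
Suppose that some plan is profitable, and let $\varepsilon>0$. Take $\phi_i=\frac{\theta_i}2\|\cdot\|^2$. There are a starting point and a problem satisfying Assumption \ref{ass}, with $Q$ quadratic and $\operatorname{dom}L$ discrete, such that $L(z_k)\to+\infty$ and $\|z_k\|\to\infty$ with probability at least $1-\varepsilon$. This holds for every selection of minimizers.
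\end{lemma}

\begin{proof}
We first assume that $\rho=\theta_1-L_1^+$.

\emph{Step 1: a finite graph.} Let the multipliers in \eqref{plan} range over $[0,\infty)$. The possible histories $(\ell_1,\dots,\ell_j)$, $0\le j\le N+3$, form a finite rooted tree. A vertex at depth $j\in\{1,\dots,N\}$ with $A_ju_j>0$ has $J+1$ children, one for each value of $\Psi$. Every other internal vertex has one child. Each edge $e$ has a well-defined length $\ell_e$ and gain $\pi_e$.

Identify all leaves with the root. The result is a directed graph without loops, in which any three consecutive edges of a walk are distinct. Let $E$ be its edge set. We identify $e\in E$ with a unit vector of $\R^E$, and regard $\ell$ and $\pi$ as vectors in $\R^E$.

A \emph{count vector} $\bc\in\mathbb N^E$ records how often some finite walk from the root uses each edge. Write $|\bc|=\|\bc\|_1$. The count vector determines the last vertex of the walk, because
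\begin{equation}\label{flow}
\one_{\rm root}+\sum_e\bc_e\big(\one_{{\rm head}(e)}-\one_{{\rm tail}(e)}\big)=\one_{\rm last}.
\end{equation}
Let $O(\bc)$ be the set of edges leaving that vertex, and put $m(\bc)=\bc+\frac12\sum_{e\in O(\bc)}e$. The map $m$ is injective. For count vectors $\bc,\bc'$ and $n=\bc-\bc'$, define
\[
\Pi(\bc,\bc')=\|\bc-m(\bc')\|^2-\tfrac14\#O(\bc')
=\sum_{e\in O(\bc')}n_e(n_e-1)+\sum_{e\notin O(\bc')}n_e^2.
\]
This is a nonnegative integer. If it vanishes, then $n$ is a sum of $i$ distinct edges of $O(\bc')$. Evaluating \eqref{flow} for $\bc$ at the last vertex of $\bc'$ gives $1-i\ge0$. Thus
\begin{equation}\label{zero}
\Pi(\bc,\bc')=0\iff\bc=\bc'\ \text{ or }\ \bc=\bc'+e\text{ with }e\in O(\bc').
\end{equation}
Since $|n_e|\le n_e^2\le2n_e(n_e-1)+1$, we also have
\begin{equation}\label{far}
\|n\|_1\le2\Pi+J+1,\qquad\text{and so}\qquad\|n\|_1\le(J+3)\Pi\ \text{ if }\Pi\ge1.
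\end{equation}

\emph{Step 2: the problem.} Consider the walk that follows the plan repeatedly, using $\xi_k$ to choose its $(k+1)$-st edge. Let $\bc_k$ be its count vector after $k$ steps, and put $\delta=\Gamma/(4(N+3))$. The total gains of successive rounds are independent and identically distributed with mean $\Gamma$. Hence $\langle\pi,\bc_k\rangle/k\to4\delta$ almost surely. Choose $W>0$ so large that, with probability at least $1-\varepsilon$, every $\bc_k$ belongs to
\[
\mathcal C=\{\text{count vectors }\bc:\ \langle\pi,\bc\rangle\ge3\delta|\bc|-W\}.
\]

Let $K$ be large and $\tau\in(0,1]$ be small. For $\bc\in\mathcal C$ put
\[
X(\bc)=(\langle\ell,\bc\rangle,\tau\bc)\in\R\times\R^E,\qquad Y(\bc)=\tau m(\bc)\in\R^E.
\]
Write $x=(x^0,x^1)\in\R\times\R^E$, and define
\begin{align*}
Q(x,y)&=\tfrac12L_1^+\|x\|^2-2K\tau^{-2}\langle x^1,y\rangle,\\
f(X(\bc))&=\langle\pi,\bc\rangle-\delta|\bc|+K\|\bc\|^2-\tfrac12L_1^+\|X(\bc)\|^2,\\
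g(Y(\bc))&=-\delta|\bc|+K\big(\|m(\bc)\|^2-\tfrac14\#O(\bc)\big),
\end{align*}
with $f=+\infty$ and $g=+\infty$ elsewhere. The domains are closed and discrete, so $f$ and $g$ are lower semicontinuous. They are bounded below for large $K$, uniformly in $\tau\le1$. For $\bc,\bc'\in\mathcal C$,
\begin{equation}\label{Lform}
L(X(\bc),Y(\bc'))=\langle\pi,\bc\rangle-\delta|\bc|-\delta|\bc'|+K\Pi(\bc,\bc').
\end{equation}
By \eqref{far}, this is at least $\delta|\bc|+(K-2\delta)\Pi-W-\delta(J+1)$. For $K>2\delta$ the sublevel sets are therefore finite, and $L$ is coercive. The remaining parts of Assumption \ref{ass} are immediate.

\emph{Step 3: the iterates.} Start at $z_0=(X(0),Y(0))$. Work on the event that all $\bc_k$ lie in $\mathcal C$, all multipliers lie in $[\underline\xi,\bar\xi]$, and no multiplier equals a point $t_i$ of the tariff. Its probability is at least $1-\varepsilon$. We prove by induction that $z_k=(X(\bc_k),Y(\bc_k))$.

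The Hessian of $Q(\cdot,y)$ is $L_1^+I$, so $x_{k+1}$ minimizes
\[
F(x)=L(x,y_k)-L(z_k)+\tfrac\rho2\|x-x_k\|^2-\xi_k\langle v_k,x-x_k\rangle.
\]
We have $F(x_k)=0$. There is a constant $C_0$, depending only on the plan and $\bar\xi$, such that
\[
F(X(\bc))\ge K\Pi(\bc,\bc_k)-C_0\|\bc-\bc_k\|_1.
\]
Take $K>C_0(J+3)$. By \eqref{far}, $F(X(\bc))>0$ whenever $\Pi(\bc,\bc_k)\ge1$.

By \eqref{zero}, the remaining candidates are $\bc_k+e\in\mathcal C$ with $e\in O(\bc_k)$. Let $j$ be the depth of the current vertex. The first coordinate of $v_k$ is $u_j=a_1\ell_j+a_2\ell_{j-1}$, with $u_0=0$, because each round ends with two steps of length zero. The edge $e$ differs from the previous two edges, so the other coordinates of $v_k$ are orthogonal to it. Thus
\[
F(X(\bc_k+e))=\big[\pi_e+\tfrac\rho2\ell_e^2-\xi_ku_j\ell_e\big]+\tfrac\rho2\tau^2-\delta.
\]
The bracket is zero for the first edge and the last two edges of a round. For $1\le j\le N$ and the edge corresponding to a multiplier $t$, it equals
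\[
-A_ju_j^2\sum_{i:\,t_i<t}\kappa_i(\xi_k-t_i)-(\xi_k-\underline\xi)B_ju_j\ell_j,
\]
by \eqref{step} and \eqref{plan}. The edge corresponding to $t=\xi_k$ is the unique minimizer of this expression, and its value is nonpositive. If $\rho\tau^2<2\delta$, it follows that $X(\bc_{k+1})$ is the unique minimizer of $F$.

Since $Q$ is affine in $y$, the point $y_{k+1}$ minimizes
\[
L(x_{k+1},y)+\big[\tfrac{\theta_2}2\|y-y_k\|^2-\xi_k'\langle v_k',y-y_k\rangle\big].
\]
Take $K\ge\delta(J+4)$. By \eqref{zero}, \eqref{far} and \eqref{Lform}, every $\bc'\in\mathcal C$ other than $\bc_{k+1}$ satisfies
\[
L(x_{k+1},Y(\bc'))\ge L(x_{k+1},Y(\bc_{k+1}))+\delta.
\]
The increments $m(\bc_{i+1})-m(\bc_i)$ are uniformly bounded. Hence the last bracket is at least $-C_1\tau^2$ for all $y$, and at most $C_1\tau^2$ at $Y(\bc_{k+1})$, with $C_1$ independent of $k$, $K$ and $\tau$. If $2C_1\tau^2<\delta$, then $y_{k+1}=Y(\bc_{k+1})$. This completes the induction.

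Now $L(z_k)=\langle\pi,\bc_k\rangle-2\delta k\ge\delta k-W$, and $\|z_k\|\to\infty$ because $|\bc_k|=k$.

If instead $\rho=\theta_2-L_2^+$, exchange the roles of the blocks. By the last estimate, the first half-step leaves the recording block at $Y(0)$. The induction then proceeds as before.
\end{proof}

\begin{theorem}\label{thmdiv}
Let $\Lambda>\rho$, and suppose that $a_1a_2=0$ or $\mu=\underline\xi$. For every $\varepsilon>0$ there are a starting point and a problem satisfying Assumption \ref{ass}, with Euclidean kernels, quadratic $Q$ and a KL objective, such that
\[
\PP\big(L(z_k)\to+\infty\text{ and }\|z_k\|\to\infty\big)\ge1-\varepsilon.
\]
In particular, the rule is not admissible.
\end{theorem}

\begin{proof}
A profitable plan exists by Lemma \ref{lemplan1} and Remark \ref{remL}(ii) if $a_1a_2=0$, and by Lemma \ref{lemplan2} otherwise. Apply Lemma \ref{lemreal}. Every point of the discrete set $\operatorname{dom}L$ is isolated, so the KL property holds there trivially.
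\end{proof}

By Lemma \ref{lemmean}, every revenue curve is that of a multiplier with $\mu=\underline\xi$. So, for all weights, $\Lambda$ is the best threshold that depends on the law only through $R$.

\begin{remark}
Varying the parameters deterministically does not raise the mean inertia above $\rho/2$. Let $\rho=\theta_1-L_1^+$, and take bounded nonnegative deterministic parameters in \eqref{TiB} with
$\liminf_n\frac1n\sum_{k<n}(\alpha_{1k}+\alpha_{2k})>\rho/2+3\delta$ for some $\delta>0$. For $n,n'\in\mathbb N$ put
\[
L\big(n,\tau(n'+\tfrac12)\big)=\sum_{2\le k<n}(\alpha_{1k}+\alpha_{2k})-\tfrac\rho2n-\delta(n+n')+K(n-n')(n-n'-1).
\]
This function is coercive and splits into $f+Q+g$ as in Step 2. In Step 3, a large $K$ leaves only the candidates $x=k$ and $x=k+1$, and $F(k+1)\le-\delta$. The argument for the second block is unchanged. Thus the iterates starting at $(0,\tau/2)$ satisfy $x_k=k$.
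\end{remark}

\subsection{One inertial step versus two}

The mean total inertia of Algorithm \ref{alg} is $\E(\alpha_{1k}+\alpha_{2k})=\E\xi$. Let $M_2$ be the supremum of $\E\xi/\rho$ over all admissible rules. Let $M_1$ be the supremum over those with $a_2=0$, and $M_0$ the supremum over those with constant $\xi$.

\begin{theorem}\label{thmmean}
For all constants $\theta_i>L_i^+\ge0$,
\[
M_0=\frac12,\qquad M_1=\frac1{\sqrt2},\qquad
0.769<\frac8{25}\Big(2+\ln\frac32\Big)\le M_2\le\frac{33}{64}+\frac1{2\sqrt e}<0.82.
\]
\end{theorem}

\begin{proof}
A constant multiplier satisfies $\mu=\underline\xi$. So $M_0=1/2$ by Remark \ref{remL}(iii) and Theorems \ref{thmconv} and \ref{thmdiv}.

\emph{Upper bounds.} By Lemma \ref{lemreal}, an admissible rule has no profitable plan, so Lemma \ref{lemplan1} applies. If $a_2=0$, then \eqref{mean}, the Cauchy--Schwarz inequality and $\int_0^1\ln^2q\,dq=2$ give
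$\E\xi\le\sqrt2\,s\le\rho/\sqrt2$.
For general weights put $\hat\psi=2\psi/\rho$. Pointwise,
\[
\hat\psi\ln(1/q)\le\tfrac12\hat\psi+\tfrac12\hat\psi^2+\tfrac12\big(\ln(1/q)-\tfrac12\big)_+^2.
\]
Integrating and using \eqref{mean} and \eqref{necessary}, we get $2\E\xi/\rho\le33/32+e^{-1/2}$.

\emph{Lower bounds.} We apply the converse part of Lemma \ref{lemmean} to $\min\{\psi,T\}$ for two unbounded functions $\psi$. Truncation does not increase $\Lambda$, and the mean of the multiplier tends to $\int\psi\ln(1/q)$ as $T\to\infty$.

For $a_2=0$ take $\psi(q)=c\ln(1/q)$. Then $\Lambda=2\sqrt2\,c$ and $\int\psi\ln(1/q)=2c$. Letting $c\uparrow\rho/(2\sqrt2)$, Theorem \ref{thmconv} gives $M_1\ge1/\sqrt2$.

For $a_1=a_2=\frac12$ take $\psi(q)=\frac32c\,(\ln\frac2{3q})_+$. Then
\[
\mu=c,\qquad s^2=3c^2,\qquad\int_0^1\psi\ln(1/q)\,dq=c\Big(2+\ln\frac32\Big).
\]
The choice $\gamma=2c$ in \eqref{Lambda} gives $\omega=c/2$ and $\Lambda\le25c/8$. Let $c\uparrow8\rho/25$ and apply Theorem \ref{thmconv}.
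\end{proof}

\begin{remark}
(i) The one-step laws in this proof converge to a shifted exponential law, that of $c(1+\ln(1/U))$.

(ii) If $\xi$ is uniform on $[0,b]$, then $\psi(q)=b(1-2q)_+$ and $s^2=b^2/6$. With one inertial step, the rule is therefore admissible for $b<\sqrt{3/2}\,\rho$ and not admissible for $b>\sqrt{3/2}\,\rho$.
\end{remark}

\section{Conclusion}

For constant parameters, the constant in the condition $2(\alpha_1+\alpha_2)<\rho$ cannot be improved. With independent random multipliers, the condition $\Lambda<\rho$ suffices for almost sure boundedness and criticality of cluster points, and for finite length at KL local minimizers. This threshold is sharp for one inertial step, and for two steps when $\mu=\underline\xi$. At mean inertia $0.76\rho$, every one-step rule of this kind diverges with high probability on some coercive problem, while a suitable two-step rule is admissible.

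These results concern the range of parameters and make no claim about speed. We have not settled the boundary case $\Lambda=\rho$, the exact two-step threshold when $\mu>\underline\xi$, the exact value of $M_2$, or finite length when no cluster point is a local minimizer.

\end{document}
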